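# WHEN DOES GEODESIC FITTING DETECT CURVATURE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geodesic fitting trains a Riemannian metric until its shortest paths match demonstrated trajectories. We ask whether a flat metric can drive the population loss to zero when the demonstrations come from a curved manifold. For the usual $\ell^2$ loss it always can. If each trajectory is instead scored by its worst error over time, the answer depends on the dimension. Flat metrics imitate only flat manifolds in dimension two, exactly the manifolds of constant curvature in dimension three, and all manifolds in dimension four and above. The three-dimensional case rests on a topological form of Beltrami's theorem: a 3-manifold has nonconstant curvature if and only if two geodesic triangles arbitrarily near some point have linking number $\pm2$. For unrestricted metrics, we show that the stronger loss recovers the distances of a curved surface up to scale, while in higher dimensions it leaves the learned distances completely arbitrary.

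## 1 INTRODUCTION

Shortest paths are a natural source of information about geometry. The paper that introduced Deep Riemannian Manifolds (Anonymous, henceforth DRM) uses them as a training signal. It differentiates through the interpolation map $\exp_x(t\log_x y)$ and minimizes the $\ell^2$ error against demonstrations. DRM argues that this signal is geometric, whereas earlier methods saw only topology.

When the loss is exactly zero, this is correct, since parameterized geodesics determine the connection and hence the curvature. Training, however, only makes the loss small. There is a simple control experiment. Take Euclidean space, change coordinates by a diffeomorphism, and train only the diffeomorphism. This model has no curvature at all. If its loss can be driven to zero on unlimited data, then a good fit is no evidence that curvature was learned.

In this paper, we determine exactly when the control succeeds. We reduce the population problem to drawing finite complete graphs, and then find what obstructs such drawings. In the plane, edges must cross. In three dimensions, cycles can link, and linking numbers turn out to detect the traceless Ricci tensor. In four dimensions no obstruction remains. We then decide when an unrestricted metric with vanishing loss must have the right distances. Table 1 collects the answers.

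| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Flat metrics fit $h$ in $L_2$ | always | always | always |
| Flat metrics fit $h$ in $L_\infty$ | iff $h$ is flat | iff $h$ has constant curvature | always |
| $L_\infty\to0$ recovers $d_h$ up to scale | iff $h$ is not flat | never | never |

Table 1: What geodesic fitting reveals about a true metric $h$ in dimension $n$. The losses are defined in Equation 1.

## 2 GEODESIC FITTING WITH UNLIMITED DATA

In this section, we define the population losses and give two general tools. All proofs appear in Appendix A.

### 2.1 CONSTRUCTION

Let $B$ be the open unit ball of $\mathbb R^n$, $n\ge2$, and let $\mu$ be a probability measure on $B$ with positive density. A **planner** is a measurable assignment of a continuous path $\gamma_{xy}:[0,1]\to B$ from $x$ to $y$ to each pair $x,y\in B$, with $\gamma_{yx}(t)=\gamma_{xy}(1-t)$.

Call a smooth metric $h$ on $B$ **simple** if any two points are joined by exactly one geodesic, which is minimizing and depends smoothly on its endpoints. Small balls in Riemannian manifolds are examples, as are all Hadamard manifolds. The geodesics of $h$ form a planner, which we also call $h$.

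Learned metrics $g$ are smooth and complete on $\mathbb R^n$. Write $M_g(x,y)$ for the set of constant-speed minimizing geodesics from $x$ to $y$ on $[0,1]$. With $x,y$ drawn independently from $\mu$, set

$$L_2(g)=\mathbb E\max_{\sigma\in M_g(x,y)}\int|\sigma-\gamma_{xy}|^2\,d\nu,\qquad L_\infty(g)=\mathbb E\max_{\sigma\in M_g(x,y)}\max_t|\sigma(t)-\gamma_{xy}(t)|^2.\tag{1}$$

Here $\nu$ is Lebesgue measure on $[0,1]$ or, for the discretized loss of DRM, the uniform measure on $\{0,1/T,\dots,1\}$. A class of metrics **fits** a planner in a loss if the infimum of that loss over the class is zero.

We use two classes.

- The **flat metrics** are the pullbacks $\varphi^*g_{\mathbb E}$ of the Euclidean metric by diffeomorphisms of $\mathbb R^n$. These are all the complete metrics of zero curvature on $\mathbb R^n$. Their geodesics are the latent linear interpolations $\varphi^{-1}((1-t)\varphi(x)+t\varphi(y))$.
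- The **Deep Riemannian Manifolds** have metric $\exp\circ\,\mathrm{sym}\circ f_{\rm nn}$, the matrix exponential of a tanh network with symmetric matrix output. They are complete because $f_{\rm nn}$ is bounded. They approximate every metric uniformly on compact sets (DRM, Prop 2.2).

### 2.2 THEORETICAL PROPERTIES

Flat metrics are the right control, because data that cannot exclude them cannot exclude any geometry.

**Prop 2.1** (From Flat Metrics to All Geometries)**.** *If flat metrics fit a planner in either loss, then for every complete metric $g_0$ on $\mathbb R^n$, the metrics isometric to $g_0$ fit it in that loss.*

Our second tool, Lemma A.2, says that it is enough to fit all pairs from each finite set of points. A diffeomorphism that barely moves anything can squeeze most of the mass of $\mu$ into tiny neighborhoods of finitely many points. A fit on those points then becomes a fit on the population.

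## 3 FITTING WITH FLAT METRICS

### 3.1 THEORY

We start with the cases in which the demonstrations need no geometric structure at all.

**Theorem 3.1** (Universality of Flat Interpolation)**.** *Flat metrics fit every planner in $L_2$. If $n\ge4$, they fit every planner in $L_\infty$.*

The second statement fails in three dimensions, for the following reason.

**Theorem 3.2** (Linking Detects Nonconstant Curvature)**.** *A connected Riemannian 3-manifold has constant sectional curvature if and only if every point has a convex ball around it in which any two disjoint geodesic triangles have linking number $0$ or $\pm1$. Otherwise, there is a point every ball around which contains two geodesic triangles with linking number $\pm2$.*

This leads to our main result.

**Theorem 3.3** (Classification)**.** *Flat metrics fit a simple metric $h$ in $L_\infty$ if and only if*

1. *$n=2$ and $h$ is flat, or*
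2. *$n=3$ and $h$ has constant sectional curvature, or*
3. *$n\ge4$.*

### 3.2 COMPARISON WITH EXACT FITTING

An exact flat fit forces $h$ to be flat in every dimension. By Beltrami's theorem, an exact fit that ignores timing forces constant curvature. Theorem 3.3 shows that approximate fitting obeys the first rule in dimension two, the second in dimension three, and neither afterwards. For example, Euclidean space can imitate $\mathbb H^3$, timing included, and also $\mathbb H^2\times\mathbb R^2$. It cannot imitate $\mathbb H^2$ or $\mathbb H^2\times\mathbb R$.

## 4 FITTING WITH DEEP RIEMANNIAN MANIFOLDS

DRM trains on distances in one task and on geodesics in another. Above dimension two, the two targets can be prescribed independently.

**Theorem 4.1** (Geodesics and Distances Decouple)**.** *Let $n\ge3$. For every planner and every continuous distance function $\rho$ on $B$, there are Deep Riemannian Manifolds $g_k$ with $L_\infty(g_k)\to0$ and $d_{g_k}\to\rho$ in $\mu\otimes\mu$-probability.*

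Surfaces behave in the opposite way. The next result assumes no bounds on the learned metrics.

**Theorem 4.2** (Recovery of Surfaces)**.** *Let $n=2$, and let the planner be a simple metric $h$ that is not flat. If $L_\infty(g_k)\to0$, there are constants $c_k>0$ with $c_kd_{g_k}\to d_h$ in $\mu\otimes\mu$-probability.*

Flat $h$ must be excluded because affine maps preserve its geodesics. In any dimension, a uniform bound on the learned metrics restores recovery.

**Prop 4.3** (Recovery with Bounded Outputs)**.** *Let the planner be a simple metric $h$ whose holonomy group is transitive on unit vectors, and let $\nu$ be Lebesgue measure. If $\kappa^{-1}g_{\mathbb E}\le g_k\le\kappa g_{\mathbb E}$ for a fixed $\kappa$ and $L_2(g_k)\to0$, then $c_kd_{g_k}\to d_h$ uniformly on $B\times B$ for some $c_k>0$.*

## 5 DISCUSSION

**Regularization.** Our examples have small population loss, so held-out data from $\mu$ give them a small test loss as well. Prop 4.3 identifies a remedy. For a Deep Riemannian Manifold, its bound on $g_k$ follows from an $\ell^1$ bound on the weights and biases of the output layer.

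**Rates and Optimization.** We prove that the imitating metrics exist. We do not bound their condition numbers in terms of the loss, and we do not claim that gradient descent finds them.

## 6 RELATED WORK

**Learning Metrics from Paths.** DRM (Theorem 5.1) shows that finitely many curves with well-behaved intersections solve the geodesic equation of some metric. Theorems 3.1 and 4.1 are approximate, but they treat a whole distribution of arbitrary paths, produce minimizers, and prescribe the isometry type or the distances. Pullbacks by diffeomorphisms are an established model class (Louis et al., 2019; Diepeveen, 2024; Brinkmann et al., 2026). Gruffaz & Sassen (2025) survey the area.

**Reconstruction from Exact Geodesics.** This problem goes back to Beltrami (1865) and is surveyed by Burns & Matveev (2013, Section 12). Ohta (2003) and Lytchak (2012) describe the maps from a manifold to a metric space that preserve parameterized geodesics exactly. Lemma A.5 is a local form of their result, and we claim no novelty for it. The new part of Theorem 4.2 is that crossings alone force a limit to exist.

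**Flexibility of Distances.** Approximating distance functions by Riemannian ones is classical (Ferry & Okun, 1995). For graphs, see DRM (Theorem 4.2) and Liu et al. (2026). Our proof of Theorem 4.1 borrows DRM's device of making the complement of a graph expensive.

**Weaving and Linking.** Pach et al. (1993) showed that certain over-and-under patterns cannot be realized by straight lines. Theorem 3.2 shows that any nonconstant curvature realizes a pattern forbidden to straight segments. Space forms have other characterizations through curves, for instance by total torsion (da Silva & da Silva, 2018). We know of no earlier one by linking numbers. Their stability under uniform perturbation is what Theorem 3.3 requires.

## 7 CONCLUSION

We have classified the manifolds whose geodesics a flat metric can imitate. Without a constraint on the model, a small $\ell^2$ loss certifies nothing about curvature. Scoring whole trajectories detects curvature on surfaces, detects its nonconstancy in three dimensions, and detects nothing from dimension four onward.

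## REFERENCES

Anonymous. Learning complex geometric structures from data with Deep Riemannian Manifolds. Manuscript.

E. Beltrami. Risoluzione del problema: riportare i punti di una superficie sopra un piano in modo che le linee geodetiche vengano rappresentate da linee rette. *Ann. Mat. Pura Appl.*, 1865.

H. Brinkmann, L. Ng, G. Batzolis, M. Girolami, C.-B. Schönlieb, and W. Diepeveen. Beyond unimodal bases: Pullback geometry for multimodal data. arXiv:2610.00708, 2026.

K. Burns and V. S. Matveev. Open problems and questions about geodesics. arXiv:1308.5417, 2013.

L. C. B. da Silva and J. D. da Silva. Characterization of manifolds of constant curvature by spherical curves. arXiv:1809.05943, 2018.

W. Diepeveen. Pulling back symmetric Riemannian geometry for data analysis. arXiv preprint, 2024.

S. Ferry and B. Okun. Approximating topological metrics by Riemannian metrics. *Proc. Amer. Math. Soc.*, 1995.

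S. Gruffaz and J. Sassen. A review on Riemannian metric learning: Closer to you than you imagine. arXiv:2503.05321, 2025.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

S. Liu, Z. Li, and B. Li. Almost-isometric embeddings of graphs into Riemannian manifolds. arXiv:2611.29469, 2026.

M. Louis, R. Couronné, I. Koval, B. Charlier, and S. Durrleman. Riemannian geometry learning for disease progression modelling. In *IPMI*, 2019.

A. Lytchak. Affine images of Riemannian manifolds. *Math. Z.*, 2012. arXiv:1001.0804.

S. Ohta. Totally geodesic maps into metric spaces. *Math. Z.*, 2003.

J. Pach, R. Pollack, and E. Welzl. Weaving patterns of lines and line segments in space. *Algorithmica*, 1993.

## A STATEMENTS WITH PROOFS

Let $\mathcal D$ be the group of diffeomorphisms of $\mathbb R^n$ with compact support in $B$. Besides general position, we use three standard facts (Hirsch, 1976, Chapter 8).

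- **Isotopy extension.** A smooth isotopy of a compact submanifold, stationary near its boundary, extends to a compactly supported ambient isotopy.
- **Transitivity.** $\mathcal D$ takes any tuple of distinct points of $B$ to any other of the same length.
- **Disc theorem.** An orientation-preserving smooth embedding of a closed ball $B'\subset B$ into $B$ extends to an element of $\mathcal D$.

Call a metric **standard** if it is a constant multiple of $g_{\mathbb E}$ outside a compact subset of $B$. Its minimizers between points of $B$ stay in $B$, since radial projection would shorten any excursion. Their pointwise errors are therefore at most $2$.

**Lemma A.1** (Stability)**.** *Let $g_k\to g$ locally uniformly, $x_k\to x$, $y_k\to y$, and $\sigma_k\in M_{g_k}(x_k,y_k)$. Then $d_{g_k}(x_k,y_k)\to d_g(x,y)$, and a subsequence of $\sigma_k$ converges uniformly to an element of $M_g(x,y)$. Also, $\limsup L(g_k)\le L(g)$ for both losses.*

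*Proof.* The closed $g$-ball $K$ of radius $d_g(x,y)+1$ about $x$ is compact, so the ratio of $g_k$ to $g$ tends to $1$ uniformly on $K$. Hence $\limsup d_{g_k}(x_k,y_k)\le d_g(x,y)$, and $\sigma_k$ is eventually too short to leave $K$. Its $g$-speed is at most $(1+o(1))d_{g_k}(x_k,y_k)$. This gives convergence of the distances, and Arzelà–Ascoli gives the limiting minimizer. By compactness of $\bar B\times\bar B$, the integrands in Equation 1 are uniformly bounded for large $k$. The reverse Fatou lemma gives the last claim. □

*Proof of Prop 2.1.* After a linear change of coordinates, the matrix $g_0(0)$ is the identity. The metrics $g^s(x)=g_0(sx)$ tend to $g_{\mathbb E}$ locally uniformly as $s\to0$. By Lemma A.1, $\limsup_{s\to0} L(\varphi^*g^s)\le L(\varphi^*g_{\mathbb E})$. The metric $s^2\varphi^*g^s$ has the same minimizers as $\varphi^*g^s$ and is isometric to $g_0$. □

**Lemma A.2** (Reduction to Finite Sets)**.** *Let $\mathcal G$ be a class of standard metrics closed under pullback by $\mathcal D$, and let $\|\cdot\|$ be the $L^2(\nu)$ norm or the uniform norm. Suppose that for all distinct $x_1,\dots,x_m\in B$ and $\delta>0$, there are $g\in\mathcal G$ and points $p_i$ with $|p_i-x_i|<\delta$ such that*

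$$\|\sigma-\gamma_{x_ix_j}\|<\delta\quad\text{for all }i\ne j\text{ and }\sigma\in M_g(p_i,p_j).$$

*Then the corresponding loss tends to zero along some sequence $g_k\in\mathcal G$. If one can also arrange $|d_g(p_i,p_j)-\rho(x_i,x_j)|<\delta$ for a given continuous $\rho$, then one can also arrange $d_{g_k}\to\rho$ in probability.*

*Proof.* Fix $\epsilon>0$. By Lusin's theorem, there is a compact $K\subset B\times B$ of probability above $1-\epsilon$ on which $\gamma$ (in the uniform norm) and $\rho$ are uniformly continuous. Intersect $B$ with the open cubes of a fine grid. This gives finitely many convex cells, each of diameter and mass below $\epsilon$.

Draw a representative $x_i$ of each cell independently, from $\mu$ conditioned on that cell. Write $\hat x$ for the representative of the cell of $x$. On the event that $x,y$ lie in different cells, $(\hat x,\hat y)$ has the same law as $(x,y)$. So with probability at least $1-3\epsilon$, the cells differ and both pairs lie in $K$. For a fine enough grid, this implies

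$$\|\gamma_{xy}-\gamma_{\hat x\hat y}\|<\epsilon,\qquad|\rho(x,y)-\rho(\hat x,\hat y)|<\epsilon.$$

Fix representatives for which this event has probability at least $1-3\epsilon$ over $(x,y)$.

Apply the hypothesis with $\delta\le\epsilon$ so small that $p_i$ lies in the cell of $x_i$. By Lemma A.1, its strict inequalities persist when each $p_i$ is replaced by any point of a small neighborhood $U_i$. In cell $i$, flow along the field $p_i-x$, cut off outside a large compact convex subset. This yields $\chi\in\mathcal D$ that preserves each cell and sends all but a fraction $\epsilon$ of its mass into $U_i$.

The minimizers of $\chi^*g$ from $x$ to $y$ are the paths $\chi^{-1}\circ\sigma$ with $\sigma\in M_g(\chi x,\chi y)$, and $\chi^{-1}$ moves points by less than $\epsilon$. So with probability at least $1-5\epsilon$, the path error is below $3\epsilon$ and, in the second case, the distance error is below $2\epsilon$. The loss is at most $9\epsilon^2+20\epsilon$. □

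**Theorem A.3** (Theorem 3.1)**.** *Flat metrics fit every planner in $L_2$, and in $L_\infty$ if $n\ge4$.*

*Proof.* We verify the hypothesis of Lemma A.2, up to a constant factor in $\delta$, for the metrics $(\Phi^{-1})^*g_{\mathbb E}$ with $\Phi\in\mathcal D$. Choose $p_i$ in general position within $\delta$ of $x_i$. For $i<j$, put $s_{ij}(t)=(1-t)p_i+tp_j$ and $\gamma_{ij}=\gamma_{x_ix_j}$. If $\Phi$ fixes each $p_i$, the geodesic from $p_i$ to $p_j$ is $\Phi\circ s_{ij}$. The pairs with $i>j$ follow by reversing time.

*The loss $L_2$.* By general position, two segments share at most one point and no segment contains a third vertex. In the grid case, the points $s_{ij}(t)$ at interior grid times are also all distinct. So for each pair we can choose finitely many closed intervals $J\subset(0,1)$, which are single points in the grid case, such that:

- all the pieces $s_{ij}(J)$ are disjoint;
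- each $\gamma_{ij}(J)$ has diameter below $\delta$;
- the intervals of each pair cover $(0,1)$ up to $\nu$-measure $\delta^2$.

Mark a point in each piece. By transitivity, some $\Phi_1\in\mathcal D$ fixes the $p_i$ and sends each marked point to within $\delta$ of the corresponding $\gamma_{ij}(J)$. Let $\Phi_2\in\mathcal D$ contract each piece toward its marked point, with support in disjoint convex neighborhoods of the pieces that miss the $p_i$. For a strong enough contraction, $\Phi=\Phi_1\circ\Phi_2$ has error at most $2\delta$ on every $J$ and at $t=0,1$. Its squared $L^2(\nu)$ error is at most $8\delta^2$.

*The loss $L_\infty$.* By general position, there are smooth embedded arcs $c_{ij}$ in $B$, uniformly within $2\delta$ of $\gamma_{ij}$, that equal $s_{ij}$ for $t$ near $0$ and $1$ and meet only at common endpoints. Remove balls around the $p_i$ so small that the two systems of arcs coincide near them. What remains of $B$ is simply connected. So the two truncated systems are homotopic there, with neighborhoods of their ends held fixed.

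A generic such homotopy is an isotopy. Indeed, a collision imposes $n\ge4$ conditions on three parameters (two points and a time), and a vanishing tangent imposes $n$ conditions on two parameters. Isotopy extension gives $\Phi\in\mathcal D$, equal to the identity on the removed balls, with $\Phi\circ s_{ij}=c_{ij}$. □

**Theorem A.4** (Theorem 3.2)**.** *In a connected 3-manifold of constant curvature, small disjoint geodesic triangles have $|\mathrm{lk}|\le1$. If the curvature is not constant, $|\mathrm{lk}|=2$ occurs in every ball around some point.*

*Proof.* Disjoint straight triangles in $\mathbb R^3$ have $|\mathrm{lk}|\le1$. After a small perturbation, one of them either misses the plane of the other or crosses it exactly twice, in opposite directions. In constant curvature, the Klein and gnomonic charts make geodesics straight. This proves the first claim.

Suppose the curvature is not constant. In dimension three the Ricci tensor determines the curvature, so by Schur's lemma there is a point $o$ where it has two eigenvalues $r_+>r_-$. Let $u_\pm$ be corresponding unit eigenvectors. Put $e_1=(u_++u_-)/\sqrt2$ and $e_3=(u_+-u_-)/\sqrt2$, and let $e_2$ be the remaining eigenvector. We use the convention that $\langle R(v,w)w,v\rangle$ is the sectional curvature for orthonormal $v,w$. With $\lambda=(r_+-r_-)/2>0$,

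$$\langle R(e_1,e_2)e_2,e_3\rangle=\mathrm{Ric}(e_1,e_3)=\lambda,\qquad\langle R(e_1,e_2)e_1,e_3\rangle=-\mathrm{Ric}(e_2,e_3)=0.\tag{2}$$

*Geodesics near a plane.* In normal coordinates at $o$, the squared length of a vector $v$ at $x$ is $|v|^2-\frac13\langle R(v,x)x,v\rangle+O(|x|^3|v|^2)$. After the substitution $x=\epsilon X$, the geodesic equation on bounded sets is

$$\ddot X=-\tfrac23\epsilon^2R(X,\dot X)\dot X+O(\epsilon^3).$$

The short geodesic from $p$ to $q$ is thus $O(\epsilon^2)$-close in $C^1$ to the straight segment. Substituting the segment on the right and integrating twice gives

$$X(t)=(1-t)p+tq+\tfrac13\epsilon^2\,t(1-t)\,R(p,q)(q-p)+O(\epsilon^3).$$

Now stretch the third coordinate by $3/(\lambda\epsilon^2)$, which does not affect linking numbers. Fix endpoints $(p,\alpha)$ and $(q,\beta)$ in the stretched coordinates, with $p,q\in\mathbb R^2$. On this plane $R(p,q)=\det(p,q)R(e_1,e_2)$. By Equation 2, as $\epsilon\to0$ the geodesic converges uniformly to the curve lying over $(1-t)p+tq$ at height

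$$(1-t)\alpha+t\beta+t(1-t)\det(p,q)\,(q_2-p_2).\tag{3}$$

*The two triangles.* The first has vertices at height zero over
$$z_1=(0,0),\quad z_2=(6,0),\quad z_3=(0,6).$$
The second has vertices over
$$z_4=(-2,3),\quad z_5=(2,-1),\quad z_6=(6,-1)$$
at heights $-f(z_i)$, where $f(a,b)=4a+\frac{13}2b-2$.

The last term of Equation 3 vanishes on the two sides through $z_1$. It equals $16t(1-t)$ on $z_4z_5$ and $64t(1-t)$ on $z_6z_4$. The projections of the triangles meet in exactly four points, all on the sides through $z_1$. The limiting heights of the second triangle there are as follows.

| Side | $t$ | Point | Last term | $f$ | Height |
|---|---|---|---|---|---|
| $z_4\to z_5$ | $1/2$ | $(0,1)$ | $4$ | $9/2$ | $-1/2$ |
| $z_4\to z_5$ | $3/4$ | $(1,0)$ | $3$ | $2$ | $1$ |
| $z_6\to z_4$ | $1/4$ | $(4,0)$ | $12$ | $14$ | $-2$ |
| $z_6\to z_4$ | $3/4$ | $(0,2)$ | $12$ | $11$ | $1$ |

So the limiting loops are disjoint. The side $z_2z_3$ can be flattened vertically without touching the second loop. The first loop then bounds the planar triangular region $D$ with vertices $z_1,z_2,z_3$.

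The second loop projects into $D$ exactly between the listed times on each of the two sides. On both sides it passes from below $D$ to above $D$. Its algebraic intersection number with $D$ is therefore $\pm2$. By uniform convergence, the geodesic triangles are disjoint and have linking number $\pm2$ for all small $\epsilon$. □

**Lemma A.5** (Exact Rigidity, after Ohta and Lytchak)**.** *Let $h$ be simple, with holonomy transitive on unit vectors. Let $\ell$ be a locally Lipschitz pseudometric on $B$ with $\ell(x,\gamma_{xy}(t))=t\,\ell(x,y)$ for all $x,y,t$. Then $\ell=c\,d_h$ for some $c\ge0$.*

*Proof.* The function $F(x,v)=\ell(x,\exp_xtv)/t$ does not depend on the small number $t>0$. It is locally Lipschitz on $TB$ and positively homogeneous in $v$, and $\ell(x,y)=F(x,\log_xy)$.

Take a point $(x,v)$, $v\ne0$, at which $F$ is differentiable. Let $H$ and $V$ be the horizontal and vertical parts of its derivative. At $(x,tv)$ these parts are $tH$ and $V$. Put $y=\exp_xtv$ and $u=\ell(\cdot,y)$. The field $x'\mapsto\log_{x'}y$ has covariant derivative $-\mathrm{Id}+O(t^2)$ at $x$, so

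$$du_x=tH-V+O(t^2).$$

The triangle inequality gives $F(x,w)+du_x(w)\ge0$ for all $w$. Equality holds at $w=v$, because $u(\exp_xsv)=(t-s)F(x,v)$ for $0\le s\le t$. Differentiating in $w$ at this minimum gives $du_x=-V$. Hence $tH=O(t^2)$, and $H=0$.

By Rademacher's theorem, the horizontal derivative of $F$ vanishes almost everywhere. By Fubini in flow boxes and continuity, $F$ is constant along the horizontal lift of every smooth vector field. So $F$ is invariant under parallel transport. Transitivity gives $F(x,v)=c|v|_h$. □

**Theorem A.6** (Theorem 4.2)**.** *If $n=2$, $h$ is simple and not flat, and $L_\infty(g_k)\to0$, then $c_kd_{g_k}\to d_h$ in probability for some $c_k>0$.*

*Proof.* Write $d_k=d_{g_k}$. We must show that $\inf_{c>0}\mathbb E\min(1,|cd_k-d_h|)\to0$, and it suffices to do so along a subsequence of any given subsequence. So we may assume that the uniform error tends to zero for almost every pair.

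Let $Q$ be an infinite independent sample from $\mu$. Almost surely, $Q$ is dense, no three of its points lie on a geodesic, and the error tends to zero for all its pairs. We prove that

$$\frac{d_k(x,y)}{d_k(a,b)}\to\frac{d_h(x,y)}{d_h(a,b)}\qquad(x,y,a,b\in Q,\ a\ne b).\tag{4}$$

Applied to the first four sample points, this holds for almost every quadruple. Fixing a typical pair $(a,b)$ then proves the theorem.

A **chord** is a path $C=\gamma_{xy}$ with distinct $x,y\in Q$. Write $d_k(C)=d_k(x,y)$, and choose $\sigma^k_C\in M_{g_k}(x,y)$. Two chords **cross** if they meet transversally at a point interior to both. Since $h$ is simple, distinct maximal geodesics meet at most once, and transversally. Every geodesic segment is a $C^1$ limit of chords.

If $C(s)=C'(s')$ is a crossing, the map $(s,s')\mapsto C(s)-C'(s')$ has local degree $\pm1$ there. So for large $k$, the paths $\sigma^k_C$ and $\sigma^k_{C'}$ meet at times tending to $s$ and $s'$. Suppose $C_0,C_1,C_2$ cross pairwise, and $C_i$ takes time $\tau_i$ between its two crossings. Subarcs of minimizers are minimizing, so

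$$(\tau_0-o(1))\,d_k(C_0)\le(\tau_1+o(1))\,d_k(C_1)+(\tau_2+o(1))\,d_k(C_2).\tag{5}$$

*Step 1: a limit exists.* Fix chords $A,A'$ that cross at a point $o$, and rescale $g_k$ so that $d_k(A)+d_k(A')=1$. Let $x\in Q$ be an endpoint of neither. The geodesic from $x$ to $o$, slightly prolonged, crosses both. Move its far endpoint to a nearby point of $Q$ off this geodesic. The resulting chord crosses $A$ and $A'$ at distinct points, so its $d_k$-length is bounded by Equation 5.

Thus each point of $Q$ stays at bounded distance from $\sigma_A^k$. Along a subsequence, $d_k$ converges on $Q\times Q$ to a pseudometric $\ell$ with $\ell(A)+\ell(A')=1$.

*Step 2: the limit is locally Lipschitz.* Let $v(C)$ be $\ell(C)$ divided by the $h$-length of $C$. If the triangle in Equation 5 has $h$-side lengths $a_i$, then

$$a_0v(C_0)\le a_1v(C_1)+a_2v(C_2).\tag{6}$$

Given $p\in B$, choose three pairwise crossing chords that bound a small triangle $\Delta$ around $p$. Let $U\subset\Delta$ be a convex ball about $p$ that misses their maximal geodesics and has $h$-distance $r>0$ from $\partial\Delta$. Let $\Lambda$ be the sum of their $\ell$-lengths divided by $r$.

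A maximal geodesic through $U$ leaves $\Delta$ in both directions, since it is minimizing. It does so through two different sides, at points at least $2r$ apart. Cut it off slightly beyond these points. By Equation 6, every chord close enough to this segment has $v\le\Lambda$.

Now let $C$ be any chord in $U$, of $h$-length $3a$. Choose $w\in U$ off its geodesic, at distance less than $a$ from both $C(1/3)$ and $C(2/3)$. Prolong the geodesics from $w$ to these two points across $\Delta$, and approximate them by chords. These form a triangle with $C_0=C$ in which $a_1,a_2<a_0$. Hence $v(C)\le2\Lambda$. So $\ell$ extends to a locally Lipschitz pseudometric on $B$.

*Step 3: geodesics have constant $\ell$-speed.* Let a chord $\gamma_{zz'}$ cross a chord $\gamma_{xy}$ at $\gamma_{xy}(s)$. Their minimizers meet at a point within $d_k(z,z')$ of $z$. In the limit,
$$|\ell(x,z)-s\,\ell(x,y)|\le\ell(z,z').$$
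Shrinking $\gamma_{zz'}$ to a given point $\gamma_{xy}(t)$ yields $\ell(x,\gamma_{xy}(t))=t\,\ell(x,y)$. By continuity, this holds for all $x,y\in B$.

A non-flat metric on a disc has holonomy $SO(2)$. Lemma A.5 gives $\ell=c\,d_h$, and $c>0$ by Step 1. Every subsequence has a further subsequence with such a limit, which proves Equation 4. □

**Theorem A.7** (Theorem 3.3)**.** *Flat metrics fit a simple $h$ in $L_\infty$ exactly when $n=2$ and $h$ is flat, $n=3$ and $h$ has constant curvature, or $n\ge4$.*

*Proof.* The case $n\ge4$ is Theorem A.3.

*Necessity for $n=2$.* Suppose $h$ is not flat and $L_\infty(\varphi_k^*g_{\mathbb E})\to0$. By Equation 4, after translations, dilations and passage to a subsequence, the $\varphi_k$ converge on a countable dense set to a map that takes $d_h$ to Euclidean distance. This extends to a distance-preserving map of $(B,d_h)$ onto a convex subset of the plane, which is open by invariance of domain. By the Myers–Steenrod theorem it is a Riemannian isometry, a contradiction.

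*Necessity for $n=3$.* Suppose the curvature is not constant. Theorem A.4 gives two geodesic triangles in $B$ with linking number $\pm2$. Let their Euclidean distance exceed $4\eta>0$. Choose neighborhoods $U_1,\dots,U_6$ of the vertices such that moving the vertices within them moves each side uniformly by less than $\eta$.

Take any flat metric $\varphi^*g_{\mathbb E}$ and any $x_i\in U_i$. If all six sides had uniform error below $\eta$, the flat geodesics would form disjoint loops with linking number $\pm2$. Their images under $\varphi$ would be straight triangles with $|\mathrm{lk}|=2$, which is impossible.

Now draw each $x_i$ independently from $\mu$ conditioned on $U_i$. Some side has error at least $\eta$ with probability at least $1/6$. Hence, for every $\varphi$,

$$L_\infty(\varphi^*g_{\mathbb E})\ge\tfrac16\,\eta^2\min_i\mu(U_i)^2>0.$$

*Sufficiency for $n=3$.* Let $h$ have constant curvature. Since $B$ is simply connected, it has a developing map, which is a local isometry to the model space. In nonpositive curvature this map is injective, because it sends each $\gamma_{xy}$ with $x\ne y$ to a nonconstant geodesic.

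In positive curvature, normalized to $1$, all geodesics of $B$ have length below $\pi$, since they remain minimizing when slightly prolonged. So the map is again injective. Its image is open, convex and free of antipodal pairs, and hence lies in an open hemisphere. In every case, composing with the Klein or gnomonic chart if needed gives a smooth embedding $\psi:B\to\mathbb R^3$ that sends geodesics to straight segments.

We verify the hypothesis of Lemma A.2. Choose $p_i$ near $x_i$ with the $\psi(p_i)$ in general position and with $\gamma_{p_ip_j}$ within $\delta/2$ of $\gamma_{x_ix_j}$. These geodesics lie in a closed ball $B'\subset B$. After composing $\psi$ with an affine map, the disc theorem gives $\Psi\in\mathcal D$ that equals $\psi$ on $B'$. Then
$$\Psi\circ\gamma_{p_ip_j}=s_{ij}\circ\tau_{ij},$$
where $s_{ij}$ is the constant-speed segment from $\Psi(p_i)$ to $\Psi(p_j)$ and $\tau_{ij}$ is an increasing diffeomorphism of $[0,1]$.

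Approximate $\tau_{ij}$ uniformly by a diffeomorphism $\tau'_{ij}$ that is the identity near $0$ and $1$. The segments meet only at their endpoints, so we can slide points along each of them independently. Isotopy extension gives $\Theta\in\mathcal D$ with $\Theta\circ s_{ij}=s_{ij}\circ\tau'_{ij}$. For $\varphi=\Theta^{-1}\circ\Psi$, the geodesic of $\varphi^*g_{\mathbb E}$ from $p_i$ to $p_j$ is $\gamma_{p_ip_j}\circ\tau_{ij}^{-1}\circ\tau'_{ij}$. For a close enough approximation, this is within $\delta$ of $\gamma_{x_ix_j}$.

*Sufficiency for $n=2$.* If $h$ is flat, use the same argument with the developing map as $\psi$. Every $\tau_{ij}$ is then the identity. So we take $\Theta$ to be the identity, and the segments need not be disjoint. □

**Theorem A.8** (Theorem 4.1)**.** *For $n\ge3$, any planner and any continuous distance function $\rho$, some Deep Riemannian Manifolds satisfy $L_\infty(g_k)\to0$ and $d_{g_k}\to\rho$ in probability.*

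*Proof.* By Lemma A.1 and universal approximation, it suffices to find standard metrics. We apply Lemma A.2 with $p_i=x_i$. For $i\ne j$, the numbers $\rho_{ij}=\rho(x_i,x_j)+\delta/2$ satisfy strict triangle inequalities.

Since $n\ge3$, we can choose smooth embedded arcs $c_{ij}$ in $B$ from $x_i$ to $x_j$, within $\delta/2$ of $\gamma_{x_ix_j}$, that meet only at common endpoints. Make $c_{ij}$ straight with Euclidean speed $\rho_{ij}$ near its ends, and let $\Gamma$ be the union of the arcs. Choose two smooth functions:

- $u$ has compact support in $B$, vanishes near the $x_i$, and satisfies $e^{u(c_{ij}(t))}|c'_{ij}(t)|=\rho_{ij}$;
- $w\ge0$ vanishes exactly on $\Gamma$ and equals $1$ outside a compact subset of $B$.

The metrics $G_N=(e^{2u}+Nw)g_{\mathbb E}$ are standard, and $c_{ij}$ has constant speed $\rho_{ij}$ in all of them.

Any minimizers $\sigma_N\in M_{G_N}(x_i,x_j)$ have $G_0$-speed at most $d_{G_N}(x_i,x_j)\le\rho_{ij}$. So every subsequence has a uniform limit point $\sigma$, with $G_0$-speed at most $\lim_Nd_{G_N}(x_i,x_j)$. This limit stays in $\Gamma$. Otherwise $\sigma_N$ would travel a fixed Euclidean distance where $w$ is bounded below, and its length would diverge.

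By the strict triangle inequalities, $c_{ij}$ is the only path in $\Gamma$ from $x_i$ to $x_j$ on $[0,1]$ with speed at most $\rho_{ij}$. Therefore $\sigma_N\to c_{ij}$ and $d_{G_N}(x_i,x_j)\to\rho_{ij}$. For large $N$, both conditions of Lemma A.2 hold. □

*Proof of Prop 4.3.* The functions $d_{g_k}$ are uniformly bi-Lipschitz to Euclidean distance. So any subsequence has a further subsequence along which $d_{g_k}\to\ell$ uniformly on $B\times B$ and the $L^2(\nu)$ error tends to zero for almost every pair. The minimizers are uniformly Lipschitz, so for these pairs they converge uniformly to $\gamma_{xy}$.

Hence $\ell(x,\gamma_{xy}(t))=t\,\ell(x,y)$ for almost all pairs, and by continuity for all pairs. Lemma A.5 gives $\ell=c\,d_h$ with $c>0$. For fixed $a\ne b$, the choice $c_k=d_h(a,b)/d_{g_k}(a,b)$ therefore works along the whole sequence. □
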